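\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{On the convergence of Krause's model with a continuum of
agents: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Krause's discrete-time model with a continuum of agents
holding bounded real opinions. Blondel, Hendrickx and Tsitsiklis
proved that its fixed points are the configurations made of clusters
at least 1 apart, that the increments of every trajectory tend to
zero in measure, and that every trajectory approaches the set of
fixed points. We derive this theorem from two short inequalities, one
of which replaces the long recursive construction in the original
proof. We then use a weighted potential to prove their conjecture
that every trajectory converges to a single fixed point. As a
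consequence, their lower bound on inter-cluster distances, which
concerns regular initial conditions whose opinion range stays longer
than 2, no longer needs a convergence hypothesis.
\end{abstract}

\section{Introduction}

In many multi-agent systems, the states of the agents determine who
interacts with whom. A basic example is the opinion model of Krause
\cite{Krause,HK}, in which $n$ agents repeatedly and simultaneously
replace their opinions by the mean of the opinions at distance less
than 1. This system stops after finitely many steps. The number of
steps cannot be bounded independently of $n$, however, even for
opinions in a fixed interval, so the behavior of very large
populations needs a separate analysis.

Blondel, Hendrickx and Tsitsiklis \cite{BHT} carried out such an
analysis for a continuum of agents. Agent $\alpha\in I=[0,1]$ holds
the opinion $x_t(\alpha)\in[0,L]$ at time $t$, and
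\begin{equation}\label{eq:model}
x_{t+1}(\alpha)=
\frac{\int_{|x_t(\beta)-x_t(\alpha)|<1}x_t(\beta)\,d\beta}
     {\int_{|x_t(\beta)-x_t(\alpha)|<1}d\beta}.
\end{equation}
Let $F$ be the set of opinion functions whose distinct values are at
least 1 apart. Their main convergence theorem
\cite[Theorem~5]{BHT} says that, for every measurable $x_0$, the
increments $x_{t+1}-x_t$ tend to zero and $x_t$ approaches $F$, both
in measure, and that $F$ is the set of fixed points up to null
sets.\footnote{Results of \cite{BHT} are numbered as in its extended
version.} Their proof first uses a potential function to show that
the increments vanish. Its difficult part
\cite[Theorem~4 and Appendix~A]{BHT} is to show that a configuration
which barely moves is close to $F$. The clusters are located one at a
time from left to right, by an induction that maintains four
conditions, splits into two cases at each stage, and relies on two
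auxiliary sequences of tolerances. We know of no other proof of the
theorem in this generality. Convergence to a single element of $F$
was left as a conjecture \cite[Conjecture~2]{BHT}.

More is known for related models. When influence is symmetric, so
that there is no agent-dependent denominator as in \eqref{eq:model},
the mean is conserved and the variance decreases. Convergence for
such models is proved in \cite{BHT2,CFT,HO}; as explained in
\cite{BHT2}, the methods of \cite{BHT2,CFT} do not carry over to
\eqref{eq:model}. Jabin and Motsch \cite{JM} treat nonsymmetric
models with finitely many agents. For \eqref{eq:model} itself,
Mirtabatabaei, Jia and Bullo \cite{MJB} give a weak convergence
theorem for the opinion distribution in a setting where it has a
density, again by working from the smallest opinion upwards. Wedin
and Hegarty \cite{WH}, who list the convergence problem as open,
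construct a regular initial condition that does not lead to
consensus.

In this paper we prove Theorems 4 and 5 of \cite{BHT} without the
induction. The motion of a configuration controls the mean squared
disagreement between neighbors. When this disagreement is small, most
agents nearly agree with their neighbors, and \emph{any} maximal set
of such agents that are pairwise disconnected can serve as the set of
cluster centers. All the clusters are thus found at once, and no
error is passed from one to the next. We keep the potential function
of \cite{BHT}, and reprove what we need about it.

We then go further and prove Conjecture~2 of \cite{BHT} for every
measurable $x_0:I\to[0,L]$: almost every opinion travels a finite
total distance, and the limit is a fixed point. To our knowledge this
is new for general initial conditions. It removes the convergence
hypothesis from the bound on inter-cluster distances in
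\cite[Theorem~7]{BHT}; that bound still requires some regularity of
$x_0$ and an opinion range that never becomes shorter than 2. We do
not revisit the results of \cite{BHT} on stability under
perturbations or on finite-horizon approximation. Our proofs use only
basic measure theory.

Section~\ref{sec:model} contains the complete short proof.
Section~\ref{sec:single} proves the conjecture and the bound on
distances. Section~\ref{sec:discrete} returns to finitely many
agents, and Section~\ref{sec:concl} lists some open questions.

\section{The continuous-agent model}\label{sec:model}

Fix $L>0$ and let $X_L$ be the set of measurable functions
$x:I\to[0,L]$. We write $|A|$ for the Lebesgue measure of a set $A$.
Given $x\in X_L$, agents $\alpha$ and $\beta$ are \emph{neighbors} if
$|x(\alpha)-x(\beta)|<1$. Let $C_x\subseteq I^2$ be the set of such
pairs, $N_x(\alpha)$ the set of neighbors of $\alpha$, and
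$d_x(\alpha)=|N_x(\alpha)|$. We write \eqref{eq:model} as
$x_{t+1}=U(x_t)$, where an agent with $d_x(\alpha)=0$ keeps its
opinion. A \emph{fixed point} is an $x\in X_L$ with $U(x)=x$ almost
everywhere (a.e.). The set $F\subseteq X_L$ was defined above, and
$\bar F$ consists of the functions in $X_L$ equal a.e.\ to an element
of $F$.

As in \cite{BHT}, $|f|<_\mu\epsilon$ means that
$|\{\alpha:|f(\alpha)|\geq\epsilon\}|<\epsilon$, and $\to_\mu$
denotes the corresponding convergence, namely convergence in measure.
Thus $x_t\to_\mu F$ means that $x_t-s_t\to_\mu0$ for some $s_t\in F$.
We may work with integral norms throughout, because for $|f|\leq M$,
\begin{equation}\label{eq:norms}
\|f\|_1<\epsilon^2\ \Rightarrow\ |f|<_\mu\epsilon\ \Rightarrow\
\|f\|_1\leq(1+M)\epsilon.
\end{equation}

Let $K=\lfloor L\rfloor+1$. The \emph{cells} of $x$ are the $K$ sets
\[
B_j=\{\alpha: j\leq x(\alpha)<j+1\},\qquad 0\leq j<K.
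\]
They partition $I$, and any two agents in the same cell are
neighbors.

\subsection{Operator formalism}

When discussing one step of the dynamics, we write $y=U(x)$ for the
new opinions and $u=y-x$ for the displacement. For bounded measurable
functions $g$ on $I$ and $f$ on $I^2$, let
\[
\nabla g(\alpha,\beta)=g(\beta)-g(\alpha),\qquad
[f]=\int_{C_x}f\,d\alpha\,d\beta .
\]
The Laplacian of \cite{BHT}, applied to $x$, is
\[
(L_xx)(\alpha)=\int_{N_x(\alpha)}\!\!(x(\alpha)-x(\beta))\,d\beta
=-d_x(\alpha)u(\alpha).
\]
In particular $|L_xx|\leq|u|\leq1$. Since $C_x$ is symmetric,
exchanging $\alpha$ and $\beta$ in the term containing $g(\beta)$
gives
\begin{equation}\label{eq:parts}
[\nabla x\,\nabla g]=2\int_I g\,L_xx=-2[g(\alpha)u(\alpha)].
\end{equation}
Define the \emph{energy} $E(x)=[(\nabla x)^2]$, which lies in
$[0,1]$. The choice $g=x-L/2$ in \eqref{eq:parts} shows that
\begin{equation}\label{eq:energy}
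E(x)\leq L\,\|L_xx\|_1 .
\end{equation}

\subsection{Convergence to the set of fixed points}

We first show that the displacements vanish. The potential
\[
V(x)=\int_{I^2}\min\{1,(\nabla x)^2\}\,d\alpha\,d\beta\ \in[0,1]
\]
and the idea of restricting its decrease to cells both come from
\cite{BHT}. We put them in the form of one inequality.

\begin{lem}\label{lem:decay}
For $x\in X_L$, let $S=[(u(\alpha)+u(\beta))^2]$. Then
\[
V(x)-V(y)\geq S\geq\frac2K\,\|u\|_1^2 .
\]
\end{lem}
\begin{IEEEproof}
The integrand of $V(x)-V(y)$ is nonnegative outside $C_x$, and is at
least $(\nabla x)^2-(\nabla y)^2$ on $C_x$. Using
$\nabla y=\nabla x+\nabla u$, then \eqref{eq:parts} with $g=u$, and
finally $[u(\alpha)^2]=[u(\beta)^2]$, we get
\begin{equation}\label{eq:S}
[(\nabla x)^2-(\nabla y)^2]=4[u(\alpha)^2]-[(\nabla u)^2]=S.
\end{equation}
The squares $B_j\times B_j$ are disjoint subsets of $C_x$, and each
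contributes $2|B_j|\int_{B_j}u^2+2(\int_{B_j}u)^2$ to $S$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cells}
\frac S2\geq\sum_j|B_j|\int_{B_j}\!u^2
\geq\sum_j\Big(\int_{B_j}\!|u|\Big)^2\geq\frac{\|u\|_1^2}{K}.
\end{equation}
\end{IEEEproof}

The next lemma replaces the recursive construction of \cite{BHT}. The
energy is a familiar quantity: in symmetric models it measures the
decay of the variance and vanishes exactly at equilibria \cite{BHT2},
and it is the ``active energy'' of \cite{Martinsson}. We show that it
bounds the distance to $F$. Combining Markov's inequality with a
maximal separated set is a standard device in clustering; see, e.g.,
\cite{LV}.

\begin{lem}\label{lem:round}
For every $x\in X_L$ there is an $s\in F$ such that
\[
\|x-s\|_2^2\leq(K+L^2)\sqrt{E(x)} .
\]
\end{lem}
\begin{IEEEproof}
The function
\[
e(\alpha)=\int_{N_x(\alpha)}(x(\beta)-x(\alpha))^2\,d\beta
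\]
has mean $E=E(x)\leq\sqrt E$. So the set
$G=\{\alpha:e(\alpha)\leq\sqrt E\}$ is nonempty, and
$|I\setminus G|\leq\sqrt E$ by Markov's inequality (if $E=0$, then
$e=0$ a.e.). Choose a maximal set $Z\subseteq G$ in which no two
distinct agents are neighbors. It has at most one agent per cell,
hence at most $K$ agents. Let $s(\beta)$ be the point of $x(Z)$
nearest to $x(\beta)$, the smaller one in case of a tie. Then
$s\in F$. By maximality, every agent in $G$ is a neighbor of some
$\gamma\in Z$, and therefore
\[
\int_G(x-s)^2\leq\sum_{\gamma\in Z}e(\gamma)\leq K\sqrt E .
\]
The integral over $I\setminus G$ is at most $L^2\sqrt E$.
\end{IEEEproof}

The theorem of Blondel, Hendrickx and Tsitsiklis now follows.

\begin{thm}[Theorems 4 and 5 in \cite{BHT}]\label{thm:main}
Let $L>0$.

(a) For each $\epsilon>0$ there is a $\delta>0$ such that every
$x\in X_L$ with $|L_xx|<_\mu\delta$ satisfies $|x-s|<_\mu\epsilon$
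for some $s\in F$. If $L_xx=0$ a.e., then $x\in\bar F$.

(b) For every $x_0\in X_L$, the solution of \eqref{eq:model}
satisfies $x_{t+1}-x_t\to_\mu0$ and $x_t\to_\mu F$. In particular,
every periodic trajectory is a fixed point.

(c) The set of fixed points is $\bar F$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:round} and \eqref{eq:energy}, for each $x\in X_L$
there is an $s\in F$ with
\begin{equation}\label{eq:dist}
\|x-s\|_1^4\leq\|x-s\|_2^4\leq L(K+L^2)^2\,\|L_xx\|_1 .
\end{equation}
In view of \eqref{eq:norms}, this proves (a). Summing
Lemma~\ref{lem:decay} over time gives
$\sum_t\|x_{t+1}-x_t\|_1^2\leq K/2$. Hence
$\|L_{x_t}x_t\|_1\leq\|x_{t+1}-x_t\|_1\to0$, and \eqref{eq:dist}
yields (b). A fixed point has $L_xx=0$ a.e., so it lies in $\bar F$.
Conversely, if $x\in\bar F$, then almost every agent has the same
opinion as almost all of its neighbors, and does not move.
\end{IEEEproof}

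The proof is quantitative: in (a), one can take $\delta$ equal to
$\epsilon^8$ times a constant that depends only on $L$.

\section{Convergence to a single fixed point}\label{sec:single}

Theorem~\ref{thm:main} leaves open the possibility that clusters
drift forever, more and more slowly. We now rule this out.

\subsection{A weighted potential}

We want to show that $E(x_t)$ is summable. The following informal
example explains why $V$ is not enough. If two heavy clusters are
linked by a small mass $m$ at their center of mass, then $E$ is of
order $m$, whereas $V$ decreases by only $O(m^2)$ per step. On the
other hand, the clusters approach each other at a speed of order $m$,
and a concave function of their positions detects this. We therefore
let $\phi(z)=z(L-z)$ and
\[
H(x)=\int_{I^2}\phi(x(\alpha))\max\{0,1-(\nabla x)^2\}
\,d\alpha\,d\beta .
\]
Without the weight $\phi$, this would be $1-V(x)$. The weight plays
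the role that the variance and other convex functionals play in
symmetric models \cite{CFT,HO}. On $[0,L]$, the function $\phi$ is
$L$-Lipschitz and takes values in $[0,L^2/4]$, so
$0\leq H\leq L^2/4$.

\begin{lem}\label{lem:total}
There is a finite constant $c(L)$ such that
$\sum_{t\geq0}E(x_t)\leq c(L)$ for every $x_0\in X_L$.
\end{lem}
\begin{IEEEproof}
Consider one step, and write $E=E(x)$ and $D=[u(\alpha)^2]$. We first
check that
\begin{equation}\label{eq:D}
D\leq7S.
\end{equation}
Let $m(\alpha)$ be the measure of the cell containing $\alpha$, and
let $C'=\{(\alpha,\beta)\in C_x:m(\beta)\leq m(\alpha)\}$. The
neighbors of an agent lie in at most three cells, so \eqref{eq:cells}
gives
\[
\int_{C'}u(\alpha)^2\,d\alpha\,d\beta\leq3\int_I m\,u^2
\leq\tfrac32S .
\]
If $(\alpha,\beta)\in C_x\setminus C'$, then $(\beta,\alpha)\in C'$.
Since $u(\alpha)^2\leq2u(\beta)^2+2(u(\alpha)+u(\beta))^2$, these
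pairs contribute at most $3S+2S$ to $D$. This proves \eqref{eq:D}.

Now put $p=\phi(x(\alpha))$ and $q=\phi(y(\alpha))$. We have
$H(x)=[p(1-(\nabla x)^2)]$ and, because $q\geq0$, also
$H(y)\geq[q(1-(\nabla y)^2)]$. Subtracting,
\begin{align*}
H(y)-H(x)\geq{}&[q-p]-[(q-p)(\nabla x)^2]\\
&-[q\,\nabla u\,(\nabla x+\nabla y)].
\end{align*}
We treat the three brackets in turn. Since
$q-p=(L-2x(\alpha))u(\alpha)-u(\alpha)^2$, identity \eqref{eq:parts}
with $g=L-2x$ shows that the first equals $E-D$. Since
$|q-p|\leq L|u(\alpha)|$ and $|\nabla x|<1$ on $C_x$, the second is
at most $L\sqrt{DE}$ by the Cauchy--Schwarz inequality. By
\eqref{eq:S}, we have $[(\nabla u)^2]\leq4D$ and
$[(\nabla y)^2]\leq E$, so the third is at most
$(L^2/4)\cdot2\sqrt D\cdot2\sqrt E$. With $\lambda=L+L^2$, we obtain
\[
H(y)-H(x)\geq E-D-\lambda\sqrt{DE}
\geq\frac{E-(2+\lambda^2)D}{2}.
\]
By \eqref{eq:D} and Lemma~\ref{lem:decay}, it follows that
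\[
E\leq2\big(H(y)-H(x)\big)+7(2+\lambda^2)\big(V(x)-V(y)\big).
\]
Summing over time proves the lemma, with
$c(L)=L^2/2+7(2+\lambda^2)$.
\end{IEEEproof}

\subsection{Convergence of the opinions}

The energy involves squared differences, while displacements are
bounded by first powers. One averaging step bridges this gap. Two
neighbors can compute different averages only if one of them sees
agents that the other does not, and each such agent is at distance at
least 1 from the latter.

\begin{lem}\label{lem:first}
For every $x\in X_L$, we have $[\,|\nabla y|\,]\leq16L\,E(x)$.
\end{lem}
\begin{IEEEproof}
We drop the subscript $x$. Since $d\geq|B_j|$ on $B_j$, we have
\begin{equation}\label{eq:deg}
\int_I\frac{d\alpha}{d(\alpha)}\leq K,
\end{equation}
and in particular $d>0$ a.e. Take neighbors $\alpha,\beta$ with
$d(\alpha)\geq d(\beta)>0$. The function $x-y(\beta)$ is bounded by
$L$ in absolute value. Its integral is $0$ over $N(\beta)$ and
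$d(\alpha)(y(\alpha)-y(\beta))$ over $N(\alpha)$. As
$|N(\beta)\setminus N(\alpha)|\leq|N(\alpha)\setminus N(\beta)|$, we
get
\begin{align*}
d(\alpha)|\nabla y|&\leq2L\,|N(\alpha)\setminus N(\beta)|\\
&\leq2L\int_{N(\alpha)}(x(\gamma)-x(\beta))^2\,d\gamma\\
&\leq4L\big(e(\alpha)+d(\alpha)(\nabla x)^2\big),
\end{align*}
with $e$ as in the proof of Lemma~\ref{lem:round}. Divide by
$d(\alpha)$ and integrate. Since $[e(\alpha)/d(\alpha)]=E(x)$, these
pairs contribute at most $8L\,E(x)$. By symmetry, the same holds for
the pairs with $d(\beta)\geq d(\alpha)>0$.
\end{IEEEproof}

We can now prove Conjecture~2 of \cite{BHT}, in a stronger form.

\begin{thm}\label{thm:conv}
For every $x_0\in X_L$ there is an $x^*\in F$ such that the solution
of \eqref{eq:model} satisfies, for almost every $\alpha$,
\[
\sum_{t\geq0}|x_{t+1}(\alpha)-x_t(\alpha)|<\infty
\quad\text{and}\quad x_t(\alpha)\to x^*(\alpha).
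\]
In particular, $x_t\to_\mu x^*$.
\end{thm}
\begin{IEEEproof}
Write $C_t$, $d_t$ and $u_t$ for the objects associated with $x_t$,
and let $A_t=C_{t+1}\setminus C_t$ be the set of newly connected
pairs. The integrand of $V(x_t)-V(x_{t+1})$ has a nonnegative
integral over $C_t$, by \eqref{eq:S}. It equals
$1-(\nabla x_{t+1})^2$ on $A_t$, and it vanishes outside
$C_t\cup A_t$. Hence $|A_t|\leq V(x_t)-V(x_{t+1})+E(x_{t+1})$, and
Lemma~\ref{lem:total} gives
\begin{equation}\label{eq:links}
\sum_{t\geq0}|A_t|\leq1+c(L).
\end{equation}
Almost every pair thus belongs to only finitely many $A_t$, so the
indicator of $C_t$ is eventually constant at that pair. By Fubini's
theorem and bounded convergence, $d_t$ converges a.e.\ to a limit
$d_\infty$. By \eqref{eq:deg} and Fatou's lemma, $d_\infty>0$ a.e.

Next, the update rule and Lemma~\ref{lem:first} give
\[
\int_I d_{t+1}|u_{t+1}|\leq\int_{C_{t+1}}\!|\nabla x_{t+1}|
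\leq16L\,E(x_t)+|A_t|.
\]
The right-hand side is summable, so $\sum_t d_t|u_t|<\infty$ a.e.
Since $d_t\to d_\infty>0$ a.e., we conclude that
$\sum_t|u_t|<\infty$ a.e. Thus $x_t$ converges a.e.\ to some
$x^*\in X_L$.

Finally, the function equal to $z^2$ for $|z|<1$ and to $0$ otherwise
is lower semicontinuous. Fatou's lemma therefore gives
$E(x^*)\leq\liminf_tE(x_t)=0$. By Lemma~\ref{lem:round}, a change on
a null set puts $x^*$ in $F$.
\end{IEEEproof}

\subsection{Inter-cluster distances}

Let $\mu_x(J)=|x^{-1}(J)|$ be the distribution of opinions. Call $x$
\emph{gapless} if $\mu_x$ has no atoms and gives positive mass to
every interval of positive length in $[\inf x,\sup x]$. The regular
functions of \cite{BHT}, for which $\mu_x$ has a density bounded
above and below by positive constants on $[\inf x,\sup x]$, are
gapless. The result below thus contains \cite[Theorem~7]{BHT}, and
does not assume convergence. The trapping interval in its proof is
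taken from \cite{BHT}. Working with gapless functions avoids the
density estimates of \cite[Proposition~3]{BHT}.

\begin{thm}\label{thm:dist}
Suppose that $x_0\in X_L$ is gapless and that
$\sup x_t-\inf x_t\geq2$ for all $t$. If the limit $x^*$ takes values
$a<b$ on sets of measures $w_a,w_b>0$, then
\[
b-a\geq1+\frac{\min(w_a,w_b)}{\max(w_a,w_b)} .
\]
\end{thm}
\begin{IEEEproof}
We first show by induction that every $x_t$ is gapless. Suppose that
$x_t$ is, and let $R=[\inf x_t,\sup x_t]$. For $z\in R$, let $T_t(z)$
be the mean of $\mu_{x_t}$ on the window $(z-1,z+1)$, so that
$x_{t+1}=T_t\circ x_t$. The map $T_t$ is continuous, because the
windows have positive mass and there are no atoms. Take $z<z'$ in $R$
with $z'-z<1$. In passing from $z$ to $z'$, the window loses
$(z-1,z'-1]$ on its left and gains $[z+1,z'+1)$ on its right. One of
these sets has positive mass, since otherwise $R$ would lie in
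$[z'-1,z+1]$, which is shorter than 2. Hence $T_t(z)<T_t(z')$. So
$T_t$ is an increasing homeomorphism of $R$ onto an interval, and
$x_{t+1}$ is gapless.

Suppose now that the inequality fails, and let
$z_0=(w_aa+w_bb)/(w_a+w_b)$. Then
\[
\max(z_0-a,b-z_0)=(b-a)\frac{\max(w_a,w_b)}{w_a+w_b}<1 .
\]
Choose $\eta>0$ so that $J=[z_0-\eta,z_0+\eta]$ lies in
$(a,b)\cap(b-1,a+1)$. Since $b-a<2$, every other value of $x^*$ is at
most $a-1$ or at least $b+1$, and is therefore at distance more than
1 from $J$. For almost every $\beta$, it follows that for all large
$t$ and all $z\in J$,
\[
|x_t(\beta)-z|<1\iff x^*(\beta)\in\{a,b\}.
\]
For large $t$ we also have $J\subseteq[\inf x_t,\sup x_t]$. By
bounded convergence, $T_t\to z_0$ uniformly on $J$, so
$T_t(J)\subseteq J$ from some time $t_0$ on. As $x_{t_0}$ is gapless,
a set of agents of positive measure has opinions in $J$ at time
$t_0$, and these opinions never leave $J$. This is impossible,
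because $x^*$ takes no value in $J$.
\end{IEEEproof}

The example in \cite{WH} shows that the hypotheses of
Theorem~\ref{thm:dist} can be met.

\section{Relation with the discrete-agent model}\label{sec:discrete}

A system of $n$ agents with opinions in $[0,L]$ is the special case
of \eqref{eq:model} in which $x_0$ is constant on each of $n$
intervals of length $1/n$. We recover its well-known convergence in
finite time \cite[Theorem~1]{BHT}. We also obtain bounds on the
changes of topology and on a sum of the kind that Chazelle
\cite{Chazelle} calls the total $2$-energy.

\begin{cor}
A system of $n$ agents with initial opinions in $[0,L]$ reaches an
element of $F$ in finite time. The sum of the squared differences
between neighbors, over all times and ordered pairs, is at most
$c(L)n^2$. The total number of times that an ordered pair of
non-neighbors becomes a pair of neighbors is at most $(1+c(L))n^2$.
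\end{cor}
\begin{IEEEproof}
Each ordered pair of agents has measure $1/n^2$, so the two bounds
are Lemma~\ref{lem:total} and \eqref{eq:links}. At some time,
$E(x_t)<1/(4n^2)$, and then any two neighbors differ by less than
$1/2$. At that time, being neighbors is an equivalence relation, and
the intervals spanned by distinct classes are at least 1 apart. The
next step collapses each class to its mean, which gives an element of
$F$.
\end{IEEEproof}

\section{Conclusions and open questions}\label{sec:concl}

The convergence theorem of \cite{BHT} rests on two estimates: the
decrease of the potential bounds the displacement, and the
displacement bounds the distance to $F$. Passing through the energy
reduces the second estimate to the choice of a maximal separated set.
Adding a concave weight to the potential shows that the energy is
summable, which leads to the convergence of almost every opinion.

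Several questions remain. We do not know whether the assumption on
the opinion range can be dropped from Theorem~\ref{thm:dist}. Our
results also do not settle Conjecture~1 of \cite{BHT}, according to
which large random populations, drawn from a suitable density, reach
a stable equilibrium with high probability. The estimates of
Section~\ref{sec:single} are uniform over initial conditions, but
they do not say when the energy is spent. They therefore do not
justify exchanging the limits $n\to\infty$ and $t\to\infty$.

\end{document}
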